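# Viscosity-uniform convergence of a filtered SQP-method near uniformly regular solutions of Navier-Stokes control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the local convergence of the SQP-method for box-constrained control of the instationary Navier-Stokes equations depends on the viscosity $\nu$, in dimension $d=2,3$. We assume second-order coercivity for controls vanishing on the strongly active sets, a bound on the optimal state and adjoint state in $L^2(0,T;C^s)$ with $s>1$, and an enstrophy weight of order $\nu$. In a viscosity-weighted energy norm, the method converges quadratically in a ball of radius proportional to $\nu^{1/2+d/4}$, and this exponent is sharp. Suppose further that the control bounds are uniformly continuous in space and that each iterate is first filtered into a ball of $L^2(0,T;C^s)$. Then we obtain a radius of convergence and an iteration bound that depend on $\nu$ only through the constants in the assumptions. For each $\nu$ the convergence remains quadratic. In both results, the usual localization of the subproblems can be replaced by a term that makes them strongly convex.

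**Key words.** Optimal control, Navier-Stokes equations, control constraints, SQP-method, small viscosity, convexification

**AMS subject classifications.** Primary 49M37, Secondary 49M15, 76D55

## 1. Introduction

Let $d\in\{2,3\}$, and let $\Omega$ be a bounded domain in $\mathbb R^d$ with $C^3$-boundary $\Gamma$, or the $d$-dimensional torus. Put $Q=\Omega\times(0,T)$. The problem treated in this article is

$$\min J(y,u)=\frac{\alpha_T}2\int_\Omega|y(T)-y_T|^2+\frac{\alpha_Q}2\int_Q|y-y_Q|^2+\frac{\alpha_R}2\int_Q|\operatorname{curl}y|^2+\frac\gamma2\int_Q|u|^2\tag{1.1}$$

subject to

$$y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p=u+f,\quad \operatorname{div}y=0,\quad y|_\Gamma=0,\quad y(0)=y_0,\tag{1.2}$$

and to

$$u\in U_{ad}=\{u\in L^2(Q)^d:\ u_{a,i}\le u_i\le u_{b,i}\text{ a.e.},\ i=1,\dots,d\}.$$

On the torus, conditions on $\Gamma$ are void. We take $\nu,\gamma>0$, $\alpha_T,\alpha_Q,\alpha_R\ge0$, $f,y_Q\in L^2(Q)^d$, and solenoidal $y_0,y_T\in H^1_0(\Omega)^d$. The bounds satisfy $u_a\le u_b$. Each component either lies in $L^2(Q)$ or is identically $-\infty$ for $u_a$, respectively $+\infty$ for $u_b$.

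Wachsmuth [20, Theorem 4.8] proved local quadratic convergence of the SQP-method for this problem in planar domains. He used $L^p$-theory and a second-order condition with strongly active sets. His subproblems may be nonconvex and are restricted to an $L^\infty$-ball around the unknown optimal control. The dependence of the radius of convergence on $\nu$ is not determined.

That analysis builds on Alt [1] and Tröltzsch [18]. Related results for flow control are found in [9, 10], and localization in $L^2$ is treated in [11]. The closest recent work is that of Casas and Mateos [2], which includes planar velocity tracking. They iterate on the control alone and obtain quadratic convergence from an $L^2$-neighborhood, under a no-gap second-order condition and strict complementarity. Their method selects a local solution of a possibly nonconvex subproblem. Explicit radii for ordinary differential equations are given in [6]. For the flow equations without control, the small basin of Newton's method at low viscosity has prompted several modifications [14, 16]. To our knowledge, neither the sharp dependence on $\nu$ nor a radius independent of $\nu$ was known for the control problem.

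Our assumptions are the subspace form of the second-order condition of [20], a bound in $L^2(0,T;C^s)$, $s>1$, for the optimal state and adjoint state, and $\alpha_R\le M\nu$. For fixed $\nu$, the last two hold in the setting of [20]. Let $e_n$ be the error of state and adjoint state in the weighted energy norm (2.1), and put

$$\sigma=\frac12+\frac d4,\qquad\theta=\frac{s-1}{s+d/2}.$$

We prove the following, with $\rho$ and $c$ depending on $\nu$ only through the constants in the assumptions.

1. The method of [20] satisfies $e_{n+1}\le c\,\nu^{-\sigma}e_n^2$ if $e_1\le\rho\nu^\sigma$. It can break down at distance $C\nu^\sigma$.
2. Let the control bounds be uniformly continuous in space, and filter each iterate before linearizing. Then $e_1\le\rho$ suffices, and
$$e_{n+1}\le c\min\{e_n^{1+\theta},\ \nu^{-\sigma}e_n^2\}.$$
Both terms are sharp for a single step.
3. Both convergence results persist if the localization is replaced by a multiplier-weighted quadratic term with a sufficiently large coefficient. The subproblems are then strongly convex on all of $U_{ad}$. Strict complementarity is not needed.

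The main difficulty is to keep the second-order condition when the linearization point moves. As $\nu\to0$, the linearized solution operator loses both its compactness and its norm-continuous dependence on the velocity. We therefore compare the two Hessians after a change of variables that matches the particle paths.

Several ideas are borrowed. Smoothing between Newton steps goes back to Nash and Moser [15], and restriction to a compact set to Ivanov [12]. Lagrangian coordinates are a classical way to avoid derivative loss in fluid dynamics [5]. Convexification in the directions of active constraints is known in finite dimensions [8, 19] and rests on the Finsler-Debreu lemma [4].

Uniformity in $\nu$ has the same meaning here as in semi-robust error analysis [7]: the constants may depend on norms of the solution. Prandtl boundary layers make these norms unbounded as $\nu\to0$, and no uniformity is claimed for them.

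Section 2 fixes notation and states a linear estimate. Section 3 contains the optimality conditions and our assumptions. The methods are analyzed in Section 4, with the main result in Theorem 4.5. Section 5 shows sharpness and gives families of problems that satisfy the assumptions uniformly. Two technical proofs are deferred to Section 6.

## 2. Notations and preliminary results

We write $|\cdot|_p$ and $\|\cdot\|_p$ for the norms of $L^p(\Omega)$ and $L^p(Q)$, and abbreviate $L^q(0,T;X)$ by $L^q(X)$. The $L^\infty$-norm of a control is the maximum over its components. The norm of a pair is the sum of the two norms. For $s=k+\beta'$ with $k\in\mathbb N$ and $0<\beta'\le1$, we put $C^s=C^{k,\beta'}(\bar\Omega)$. Throughout, $s>1$ and $M>0$ are fixed, and $0<\nu\le M$.

Let $H\subset L^2(\Omega)^d$ and $V=H\cap H^1_0(\Omega)^d$ be the usual solenoidal spaces, including the constants on the torus. Let $P$ be the orthogonal projection onto $H$, and let $A=-P\Delta$ with $D(A)=V\cap H^2(\Omega)^d$. We use the Stokes estimate and Agmon's inequality [3],

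$$|w|_{H^2}\le c(|w|_2+|Aw|_2),\qquad |w|_\infty\le c|w|_2^{1-d/4}|w|_{H^2}^{d/4}.$$

Define

$$H^{2,1}=L^2(D(A))\cap H^1(0,T;H),\qquad E=C([0,T];V)\cap L^2(D(A))\supset H^{2,1},$$

and

$$\begin{aligned}\|w\|_E&=\|w\|_{L^\infty(L^2)}+\nu^{1/2}\|\nabla w\|_{L^\infty(L^2)}+\nu\|Aw\|_2,\\ \|w\|_0&=\|w\|_{L^\infty(L^2)}+\nu^{1/2}\|\nabla w\|_2.\end{aligned}\tag{2.1}$$

Then $\|w\|_0\le c\|w\|_E$ and $\|w\|_E\le c\|w\|_{H^{2,1}}$, with $c$ independent of $\nu$. Moreover,

$$\|w\|_{L^2(L^\infty)}\le c\nu^{-d/4}\|w\|_E,\qquad \|w\|_{L^2(C^1)}\le c\|w\|_2^\theta\|w\|_{L^2(C^s)}^{1-\theta}.\tag{2.2}$$

The first inequality follows from Agmon's. For the second, Taylor expansion on interior cones of small height $\ell$ and equivalence of norms on polynomials give

$$|w|_{C^1}\le c\big(\ell^{-1-d/2}|w|_2+\ell^{s-1}|w|_{C^s}\big).$$

One then optimizes $\ell$ and applies Hölder's inequality in time.

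All quadratic terms will be measured by $N(v,w)=\big\||v|(|w|+|\nabla w|)\big\|_2$. By Hölder's inequality and (2.2),

$$N(v,w)\le c\nu^{-\sigma}\|v\|_E\|w\|_E,\qquad N(v,w)\le c\|v\|_E\|w\|_{L^2(C^1)}.\tag{2.3}$$

Let $b(v,w,\phi)=((v\cdot\nabla)w,\phi)$, let $b_Q$ be its time integral, and put $B(y)=P(y\cdot\nabla)y$. Write $Dw$ for the Jacobian and $\mathsf Sw=Dw+(Dw)^T$. Since $(Da)^T\lambda+(D\lambda)^Ta$ is a gradient, we have

$$\begin{aligned}B'(a)w&=P[(a\cdot\nabla)w+(Da)w],\\ B'(a)^*\lambda&=P[-(a\cdot\nabla)\lambda+(Da)^T\lambda]=-P[(\mathsf S\lambda)a].\end{aligned}$$

Also $-2b(w,w,\lambda)=((\mathsf S\lambda)w,w)$ for $w,\lambda\in V$.

### 2.1. The linearized equation

**Lemma 2.1.** *Let $a\in E$ and a matrix field $Z$ satisfy $\|a\|_{L^2(C^1)}+\|Z\|_{L^2(L^\infty)}\le R$. For $g\in L^2(Q)^d$ and $w_0\in V$, the problem*

$$w_t-\nu\Delta w+(a\cdot\nabla)w+Zw+\nabla p=g,\qquad w(0)=w_0,$$

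*has a unique solution $w\in H^{2,1}$. It satisfies*

$$\|w\|_0\le c\big(|w_0|_2+\|g\|_{L^1(L^2)}\big),\tag{2.4}$$

$$\|w\|_E+\|\nabla p\|_2\le c\big(|w_0|_2+\nu^{1/2}|\nabla w_0|_2+\|g\|_2\big),\tag{2.5}$$

*where $c$ depends only on $\Omega,T,M,R$.*

The proof is given in Section 6.1. After time reversal, the lemma covers the adjoint equation as well.

## 3. Optimality conditions

### 3.1. First-order conditions and regularity

We fix a solution $(\bar y,\bar u,\bar\lambda)\in H^{2,1}\times U_{ad}\times H^{2,1}$ of the optimality system

$$\begin{aligned}\bar y_t+\nu A\bar y+B(\bar y)&=P(\bar u+f),&\bar y(0)&=y_0,\\ -\bar\lambda_t+\nu A\bar\lambda+B'(\bar y)^*\bar\lambda&=\alpha_QP(\bar y-y_Q)+\alpha_RA\bar y,&\bar\lambda(T)&=\alpha_T(\bar y(T)-y_T),\\ (\gamma\bar u+\bar\lambda,u-\bar u)_Q&\ge0\quad\forall u\in U_{ad}.\end{aligned}\tag{3.1}$$

Put $\bar z=(\bar y,\bar\lambda)$ and $\bar g=\gamma\bar u+\bar\lambda$. We assume the bounds

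**(UB)** $\quad\|\bar z\|_{L^2(C^s)}\le M,\qquad\nu\le M,\qquad\alpha_R\le M\nu.$

Under the hypotheses of [20, Theorem 4.8], $\bar y$ and $\bar\lambda$ belong to $L^p(W^{2,p})$ for some $p>2$, by [20, Theorems 2.5 and 3.4]. Hence (UB) holds there with $s=2-2/p$ and some $M$.

Only for the filtered method do we require the following condition.

**(UC)** There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that every finite bound $v\in\{u_{a,i},u_{b,i}\}$ satisfies $|v(x,t)-v(x',t)|\le\omega(|x-x'|)$.

For $\mu\in E$ define, pointwise on $Q$,

$$\pi_i(\mu)=\operatorname{Proj}_{[u_{a,i},u_{b,i}]}(-\mu_i/\gamma),\qquad m_i(\mu)=\min\big\{1,\ \operatorname{dist}(-\mu_i,[\gamma u_{a,i},\gamma u_{b,i}])\big\}.$$

Then $\bar u=\pi(\bar\lambda)$ and $m_i(\bar\lambda)=\min\{1,|\bar g_i|\}$. The product $m(\mu)h$ is taken componentwise.

**Lemma 3.1.** *For every $\mu\in E$, we have $m_i(\mu)\,|\pi_i(\mu)-\bar u_i|\le\gamma^{-1}|\mu_i-\bar\lambda_i|^2$ a.e. on $Q$.*

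*Proof.* Consider a point where the left side is positive, say with $-\mu_i<\gamma u_{a,i}$. There $\bar u_i>u_{a,i}$, so $-\bar\lambda_i>\gamma u_{a,i}$. This gives $m_i(\mu)\le|\mu_i-\bar\lambda_i|$. The Lipschitz continuity of the projection gives $|\pi_i(\mu)-\bar u_i|\le\gamma^{-1}|\mu_i-\bar\lambda_i|$. The upper bound is treated in the same way. ∎

### 3.2. Second-order sufficient optimality condition

Let $z=(a,\mu)\in E^2$. Denote by $G_ah$ the solution of

$$w_t+\nu Aw+B'(a)w=Ph,\qquad w(0)=0,$$

and set

$$\begin{aligned}q_\mu(v,w)&=\alpha_T(v(T),w(T))+\alpha_Q(v,w)_Q+\alpha_R(\nabla v,\nabla w)_Q+((\mathsf S\mu)v,w)_Q,\\ \mathcal H_z(h)&=\gamma\|h\|_2^2+q_\mu(G_ah,G_ah).\end{aligned}$$

Since $|\operatorname{curl}w|_2=|\nabla w|_2$ on $V$, this is the second derivative of the Lagrangian along the linearized equation. Under (UB),

$$|q_{\bar\lambda}(v,w)|\le c\|v\|_0\|w\|_0,\tag{3.2}$$

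whether or not $v$ and $w$ are solenoidal. The strongly active sets are $Q_{\varepsilon,i}=\{|\bar g_i|>\varepsilon\}$.

**(SSC)** There are $\varepsilon\in(0,1]$ and $\delta\in(0,\gamma]$ such that $\mathcal H_{\bar z}(h)\ge\delta\|h\|_2^2$ for all $h\in L^2(Q)^d$ with $h_i=0$ on $Q_{\varepsilon,i}$, $i=1,\dots,d$.

The upper limits on $\varepsilon$ and $\delta$ are no restriction. The displayed condition in the preprint [20] lists only feasible directions, but its abstract and the convexity argument for its Theorem 4.3 use this subspace form. The assumptions of [2] also imply the subspace form [2, Lemma 2.7].

From now on, (UB) and (SSC) are assumed. A constant is called *uniform* if it depends only on $\Omega,T,\alpha_T,\alpha_Q,\gamma,s,M,\varepsilon,\delta$. The letter $c$ denotes uniform constants, unless a further dependence is stated.

## 4. SQP-method

Given a linearization point $z=(a,\mu)\in E^2$, consider the problem

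$$\min\ J(y,u)-b_Q(y-a,y-a,\mu)+\frac\kappa2\big(m(\mu)(u-\pi(\mu)),u-\pi(\mu)\big)_Q\tag{$P_z$}$$

subject to

$$y_t+\nu Ay+B'(a)y=P(u+f)+B(a),\qquad y(0)=y_0,\qquad u\in U.\tag{4.1}$$

With the uniform constant $\kappa_0$ of Proposition 4.3 below, we treat two variants.

* **(L)** *Localized subproblems.* Here $\kappa=0$ and $U=\{u\in U_{ad}:\|u-u^c\|_\infty\le r\}$, where $0<r\le1/(2\kappa_0)$ and $\|u^c-\bar u\|_\infty\le r$. The choice $u^c=\bar u$ gives the subproblem of [20].
* **(C)** *Convexified subproblems.* Here $\kappa\ge\kappa_0$ and $U=U_{ad}$.

A *stationary point* of $(P_z)$ is a triple $(y,u,\lambda)\in H^{2,1}\times U\times H^{2,1}$ that satisfies (4.1) and

$$\begin{aligned}-\lambda_t+\nu A\lambda+B'(a)^*\lambda&=P[\alpha_Q(y-y_Q)+(\mathsf S\mu)(y-a)]+\alpha_RAy,\\ \lambda(T)&=\alpha_T(y(T)-y_T),\end{aligned}\tag{4.2}$$

$$\big(\gamma u+\lambda+\kappa m(\mu)(u-\pi(\mu)),\,v-u\big)_Q\ge0\quad\forall v\in U.\tag{4.3}$$

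These are the first-order conditions of $(P_z)$. Since $U$ is a box, (4.3) also holds pointwise for each component.

The filter uses the convex set

$$\mathcal K=\{z\in E^2:\ \|z\|_{L^2(C^s)}\le M\}.$$

It contains $\bar z$, and it is closed in $E^2$ by the Arzelà-Ascoli theorem and Fatou's lemma.

**Algorithm.** Given $z_n=(y_n,\lambda_n)\in E^2$, perform two steps.

1. In the *plain* method, put $\tilde z_n=z_n$. In the *filtered* method, choose $\tilde z_n\in\mathcal K$ with $\|\tilde z_n-z_n\|_E\le2\operatorname{dist}_E(z_n,\mathcal K)$.
2. Let $(y_{n+1},u_{n+1},\lambda_{n+1})$ be a stationary point of $(P_{\tilde z_n})$.

The filter leaves elements of $\mathcal K$ unchanged. It is a convex approximation problem, whose numerical cost we do not study. Variant (C) uses no information about the solution except that $\kappa$, and $M$ if the filter is used, must be large enough.

### 4.1. Stability of the second-order condition

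For $0<\rho\le1$ we introduce two sets of linearization points,

$$\mathcal A_\rho=\{z\in E^2:\|z-\bar z\|_E\le\rho\nu^\sigma\},\qquad\mathcal B_\rho=\{z\in\mathcal K:\|z-\bar z\|_E\le\rho\}.$$

By (2.2),

$$\|z-\bar z\|_{L^2(L^\infty)}\le c\rho\ \text{ on }\mathcal A_\rho,\qquad\|z-\bar z\|_{L^2(C^1)}\le c\rho^\theta\ \text{ on }\mathcal B_\rho.\tag{4.4}$$

**Lemma 4.1.** *There is a uniform $\rho_0>0$ with the following property. For $z=(a,\mu)\in\mathcal A_{\rho_0}\cup\mathcal B_1$, the forward equation with operator $B'(a)$ and the backward equation with operator $B'(a)^*$ are uniquely solvable in $H^{2,1}$. Their solutions satisfy the bound for the $E$-norm in (2.5). Furthermore, for $v,w\in E$,*

$$\|(\mathsf S\mu)v\|_2\le c\|v\|_E,\qquad|q_\mu(v,w)|\le c\|v\|_E\|w\|_E.$$

*Proof.* On $\mathcal B_1$, and at $\bar z$, this follows from Lemma 2.1, (2.3) and $\alpha_R\le M\nu$. For $z\in\mathcal A_\rho$, the first inequality in (2.3) gives

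$$\|B'(a-\bar y)v\|_2+\|B'(a-\bar y)^*v\|_2+\|(\mathsf S(\mu-\bar\lambda))v\|_2\le c\rho\|v\|_E.\tag{4.5}$$

A Neumann series around $\bar z$ proves the claim for small $\rho$. ∎

On $\mathcal B_\rho$, estimate (4.5) is not available, because the transport term contains a derivative of $v$. The next lemma takes its place. We write $(h\circ\Phi)(x,t)=h(\Phi_t(x),t)$ and $\beta=\min\{s-1,1\}$.

**Lemma 4.2.** *Let $z\in\mathcal K$ and $\tau:=\|z-\bar z\|_{L^2(C^1)}\le1$. There are volume-preserving bi-Lipschitz maps $\Phi_t$ of $\Omega$ onto itself, continuous in $t$, such that $\sup_{x,t}|\Phi_t(x)-x|\le c\tau$ and*

$$|\mathcal H_z(h)-\mathcal H_{\bar z}(h\circ\Phi)|\le c\tau^{\beta/2}\|h\|_2^2\qquad\forall h\in L^2(Q)^d.$$

The proof is given in Section 6.2. The map $\Phi$ displaces the strongly active sets, so (SSC) cannot be applied to $h\circ\Phi$ directly. We turn (SSC) into an inequality on the whole control space.

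**Proposition 4.3.** *There are uniform $\kappa_0,\rho_1>0$ such that*

$$\mathcal H_z(h)+\kappa_0(m(\mu')h,h)_Q\ge\frac\delta4\|h\|_2^2\qquad\forall h\in L^2(Q)^d\tag{4.6}$$

*whenever $z\in\mathcal A_{\rho_1}$, $\mu'\in E$ and $\|\mu'-\bar\lambda\|_{L^2(L^\infty)}\le\rho_1$. Under (UC), the same holds for $z\in\mathcal B_{\rho_1}$, with $\rho_1$ depending also on $\omega$.*

*Proof.* Step 1. Let $I\subset(0,T)$ be measurable, and put $D_i=Q_{\varepsilon,i}\setminus(\Omega\times I)$. Split $h=h^0+h^1+h^2$, where $h^0_i$, $h^1_i$, $h^2_i$ are the restrictions of $h_i$ to $Q\setminus Q_{\varepsilon,i}$, to $D_i$, and to $Q_{\varepsilon,i}\setminus D_i$. Then $\|h^2\|_{L^1(L^2)}\le|I|^{1/2}\|h\|_2$. By (2.4), (3.2), (SSC) applied to $h^0$, and $\delta\le\gamma$,

$$\mathcal H_{\bar z}(h)\ge\delta\|h\|_2^2-c_1\|h\|_2\big(\|h^1\|_2+|I|^{1/2}\|h\|_2\big)$$

with a uniform $c_1>0$. If $c_1|I|^{1/2}\le\delta/4$, Young's inequality yields

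$$\mathcal H_{\bar z}(h)+\frac{c_1^2}\delta\sum_i\int_{D_i}h_i^2\ge\frac\delta2\|h\|_2^2.\tag{4.7}$$

Step 2. For $z\in\mathcal A_\rho$, take $\Phi=\mathrm{id}$. The identity

$$G_a-G_{\bar y}=-G_{\bar y}B'(a-\bar y)G_a,$$

Lemma 4.1 and (4.5) give $|\mathcal H_z(h)-\mathcal H_{\bar z}(h)|\le c\rho\|h\|_2^2$. For $z\in\mathcal B_\rho$, take $\Phi$ from Lemma 4.2, where $\tau\le c\rho^\theta$ by (4.4). In both cases, for small $\rho$,

$$\mathcal H_z(h)\ge\mathcal H_{\bar z}(h\circ\Phi)-\frac\delta4\|h\|_2^2.\tag{4.8}$$

Step 3. Let $I$ be the set of times at which $|\mu'(t)\circ\Phi_t-\bar\lambda(t)|_\infty>\varepsilon/4$. By (UB), we have $\|\bar\lambda\circ\Phi-\bar\lambda\|_{L^2(L^\infty)}\le c\rho^\theta$. Chebyshev's inequality therefore gives

$$|I|^{1/2}\le c\big(\|\mu'-\bar\lambda\|_{L^2(L^\infty)}+\rho^\theta\big),$$

which is at most $\delta/(4c_1)$ for $\rho=\rho_1$ small.

For $t\notin I$, the definition of $m_i$ shows that

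$$|m_i(\mu')\circ\Phi-m_i(\bar\lambda)|\le\varepsilon/4+\gamma\,\omega(c\rho^\theta).$$

The last term is absent if $\Phi=\mathrm{id}$. Otherwise we make it at most $\varepsilon/4$ by reducing $\rho_1$. Thus $m_i(\mu')\circ\Phi\ge\varepsilon/2$ on $D_i$. Since $\Phi$ preserves volume,

$$\sum_i\int_{D_i}(h_i\circ\Phi)^2\le\frac2\varepsilon(m(\mu')h,h)_Q.$$

Apply (4.7) to $h\circ\Phi$ and use (4.8). This proves (4.6) with $\kappa_0=2c_1^2/(\delta\varepsilon)$. ∎

### 4.2. Estimate of one step

In the rest of this section, constants in variant (C) may also depend on $\kappa$.

**Proposition 4.4.** *There is a uniform $\rho_2>0$ such that the following holds for $z\in\mathcal A_{\rho_2}$. Under (UC) it also holds for $z\in\mathcal B_{\rho_2}$, with $\rho_2$ depending on $\omega$ as well.*

*Problem $(P_z)$ has a global minimizer, and each of its stationary points satisfies*

$$\|(y,\lambda)-\bar z\|_E+\|u-\bar u\|_2\le c\,N(z-\bar z,z-\bar z).\tag{4.9}$$

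*In variant (C), the problem is strongly convex in $u$. In variant (L), the stationary point is unique if $z\in\mathcal A_{\rho_2}$.*

*Proof.* Write $z=(a,\mu)$. By (4.4), we may choose $\rho_2\le\min\{\rho_0,\rho_1\}$ such that (4.6) holds both for $\mu'=\mu$ and for $\mu'=\bar\lambda$.

*Existence.* By Lemma 4.1, the state depends affinely and continuously on $u$. The reduced objective is a continuous quadratic functional with Hessian

$$\mathcal H_z(h)+\kappa(m(\mu)h,h)_Q.$$

In variant (C), it is strongly convex by (4.6), so there is exactly one stationary point.

In variant (L), the set $U$ is weakly compact. The only nonconvex term is $\frac12((\mathsf S\mu)(y-a),y-a)_Q$. It is weakly sequentially continuous, because multiplication by $\mathsf S\mu$ is bounded from $E$ to $L^2(Q)^d$ and $H^{2,1}$ is compactly imbedded in $L^2(Q)^d$. Hence a minimizer exists.

*Error estimate.* Let $(y,u,\lambda)$ be stationary. Put

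$$\xi=a-\bar y,\quad\eta=\mu-\bar\lambda,\quad w=y-\bar y,\quad\zeta=\lambda-\bar\lambda,\quad h=u-\bar u,$$

and $\mathcal R=N(z-\bar z,z-\bar z)$. We use the identities

$$B(\bar y)=B'(a)\bar y-B(a)+B(\xi),\qquad B'(\xi)^*\bar\lambda=-P[(\mathsf S\bar\lambda)\xi].$$

Subtracting (3.1) from (4.1) and (4.2) gives

$$\begin{aligned}w_t+\nu Aw+B'(a)w&=Ph+B(\xi),&w(0)&=0,\\ -\zeta_t+\nu A\zeta+B'(a)^*\zeta&=\alpha_Qw+\alpha_RAw+P[(\mathsf S\mu)w-(\mathsf S\eta)\xi],&\zeta(T)&=\alpha_Tw(T).\end{aligned}\tag{4.10}$$

Lemma 4.1 and $\alpha_R\le M\nu$ yield

$$\|w\|_E+\|\zeta\|_E\le c(\|h\|_2+\mathcal R).\tag{4.11}$$

Test the second equation with $G_ah$, and insert $w=G_ah+G_aB(\xi)$. We obtain

$$\begin{aligned}\gamma\|h\|_2^2+(\zeta,h)_Q&=\mathcal H_z(h)+q_\mu(G_aB(\xi),G_ah)-((\mathsf S\eta)\xi,G_ah)_Q\\ &\ge\mathcal H_z(h)-c\mathcal R\|h\|_2.\end{aligned}$$

Since $\bar u\in U$, inequality (4.3) gives, pointwise,

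$$\big(\bar g_i+\gamma h_i+\zeta_i+\kappa m_i(\mu)h_i+\kappa m_i(\mu)(\bar u_i-\pi_i(\mu))\big)h_i\le0.\tag{4.12}$$

Lemma 3.1 implies $\|m(\mu)(\bar u-\pi(\mu))\|_2\le c\mathcal R$. Summing and integrating (4.12), we find

$$(\bar g,h)_Q+\mathcal H_z(h)+\kappa(m(\mu)h,h)_Q\le c\mathcal R\|h\|_2.$$

By (3.1), $\bar g_ih_i=|\bar g_i||h_i|$. In variant (C), we drop the first term and use (4.6) with $\mu'=\mu$. In variant (L), we have $|h_i|\le1/\kappa_0$ and hence

$$(\bar g,h)_Q\ge\kappa_0(m(\bar\lambda)h,h)_Q,$$

so we use (4.6) with $\mu'=\bar\lambda$. In both cases $\|h\|_2\le c\mathcal R$. Together with (4.11), this proves (4.9).

*Uniqueness in variant (L).* Let $z\in\mathcal A_{\rho_2}$. By (2.2), (2.3) and (4.9),

$$\|\lambda-\bar\lambda\|_{L^2(L^\infty)}\le c\rho_2^2\nu^{\sigma-d/4}\le\rho_1,$$

after reducing $\rho_2$. Let $(y',u',\lambda')$ be another stationary point, and put $k=u'-u$. Its variational inequality gives

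$$0\ge(\gamma u'+\lambda',k)_Q=\mathcal H_z(k)+(\gamma u+\lambda,k)_Q.$$

Pointwise, $(\gamma u_i+\lambda_i)k_i\ge0$ by (4.3). Also $|\gamma u_i+\lambda_i|\ge m_i(\lambda)$, because $u\in U_{ad}$, and $|k_i|\le1/\kappa_0$. Hence

$$\mathcal H_z(k)+\kappa_0(m(\lambda)k,k)_Q\le0.$$

Now (4.6) with $\mu'=\lambda$ gives $k=0$. ∎

### 4.3. Local convergence

Put $e_n=\|(y_n,\lambda_n)-(\bar y,\bar\lambda)\|_E$.

**Theorem 4.5.** *Let (UB) and (SSC) hold, and use variant (L) or (C). There are constants $\rho,c>0$ with the following properties. They depend only on $\Omega,T,\alpha_T,\alpha_Q,\gamma,s,M,\varepsilon,\delta$, on $\kappa$ in variant (C), and on $\omega$ in part (ii).*

*(i) If $e_1\le\rho\nu^\sigma$, the plain method generates a unique sequence, and*

$$e_{n+1}+\|u_{n+1}-\bar u\|_2\le c\,\nu^{-\sigma}e_n^2\le\tfrac12e_n.$$

*(ii) If (UC) holds and $e_1\le\rho$, every step of the filtered method can be carried out, and every sequence it generates satisfies*

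$$e_{n+1}+\|u_{n+1}-\bar u\|_2\le c\min\{e_n^{1+\theta},\ \nu^{-\sigma}e_n^2\}\le\tfrac12e_n.\tag{4.13}$$

*In particular, $e_n\le2^{-(1+\theta)^{n-1}}$ for all $n$.*

*In variant (C), all subproblems in (i) and (ii) are strongly convex on $U_{ad}$.*

*Proof.* (i) Let $\rho\le\rho_2$ and $z_n\in\mathcal A_\rho$. Proposition 4.4 gives a unique next iterate. By (2.3) and (4.9), its error is at most $c\nu^{-\sigma}e_n^2\le c\rho e_n$. Choose $\rho$ with $c\rho\le1/2$ and argue by induction.

(ii) Let $3\rho\le\rho_2$ and $e_n\le\rho$. Since $\bar z\in\mathcal K$,

$$\|\tilde z_n-\bar z\|_E\le2\operatorname{dist}_E(z_n,\mathcal K)+e_n\le3e_n,\qquad\|\tilde z_n-\bar z\|_{L^2(C^s)}\le2M.$$

Thus $\tilde z_n\in\mathcal B_{\rho_2}$, and Proposition 4.4 applies. The two inequalities in (2.3), together with (2.2), give

$$N(\tilde z_n-\bar z,\tilde z_n-\bar z)\le c\min\{\nu^{-\sigma}e_n^2,\ e_n^{1+\theta}\}.$$

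This proves the first inequality in (4.13), and we may assume $c\ge1$. Choose $\rho$ with $c\rho^\theta\le1/2$ to close the induction. The numbers $t_n=c^{1/\theta}e_n$ satisfy $t_1\le1/2$ and $t_{n+1}\le t_n^{1+\theta}$, which gives the last estimate. ∎

Hence the filtered method reaches accuracy $\mathrm{tol}$ in $O(\log\log(1/\mathrm{tol}))$ steps, with a constant independent of $\nu$. Its region of convergence contains a ball of uniform radius in $H^{2,1}$, and therefore also in the $L^p$-spaces used in [20].

For fixed $\nu$ we also recover quadratic convergence in $L^\infty$. As in the abstract Newton theorem behind [20, Theorem 4.8], the right-hand side measures the error of the previous state and adjoint state.

**Corollary 4.6.** *Let $\Omega\subset\mathbb R^2$ be a bounded $C^3$-domain. In both parts of Theorem 4.5,*

$$\|\lambda_{n+1}-\bar\lambda\|_\infty+\|\pi(\lambda_{n+1})-\bar u\|_\infty\le Ce_n^2.$$

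*In variant (L), also $\|u_{n+1}-\bar u\|_\infty\le Ce_n^2$. Here $C$ is independent of $n$, but may depend on $\nu$ and $\bar z$.*

*Proof.* We use Solonnikov's theorem [17] in the form of [20, Theorem 6.2]. For a right-hand side in $L^3(Q)^2$ and a solenoidal initial value in $W^{4/3,3}(\Omega)^2$ with zero trace, the instationary Stokes system has a unique solution in

$$W^{2,1}_3=L^3(W^{2,3})\cap W^{1,3}(0,T;L^3),$$

and this solution depends continuously on the data. Moreover, $W_3^{2,1}\hookrightarrow C([0,T];W^{4/3,3})\hookrightarrow L^\infty(Q)^2$.

Take the notation of (4.10) with $z=\tilde z_n$. In the plane, elements of $E$ lie in $L^{12}(Q)$ and their gradients in $L^4(Q)$. By Theorem 4.5, all product terms in (4.10) are therefore bounded in $L^3(Q)$ by $Ce_n^2$. From (4.12) and Lemma 3.1,

$$\gamma|h_i|\le|\zeta_i|+\kappa\gamma^{-1}|\eta_i|^2,\tag{4.14}$$

so $\|h\|_3\le Ce_n^2$ as well. Solonnikov's theorem, applied first to $w$ and then to $\zeta$, bounds both in $W^{2,1}_3$ by $Ce_n^2$. The claims follow from the Lipschitz continuity of $\pi$ and from (4.14) with $\kappa=0$. ∎

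## 5. Examples

### 5.1. Sharpness

Take $y_0=y_T=0$, $y_Q=f=0$, $\alpha_R=0$, and no control bounds. The reference solution is $\bar z=0$, $\bar u=0$. It satisfies (UB), (UC) and (SSC) with $\delta=\gamma$ for all $\nu\le M$. Here $m\equiv0$, so variant (C) is the classical Lagrange-Newton method. In variant (L) we take $u^c=0$.

**Proposition 5.1.** *For this problem there are $c_*,C_*>0$, independent of $\nu$, such that the following holds for all sufficiently small $\nu$.*

*(a) There is $z\in E^2$ with $\|z\|_E\le C_*\nu^\sigma$ and $\|z\|_\infty\le C_*\nu^{1/2}$ such that $(P_z)$ has no local minimizer in variant (C). In variant (L), it has at least two global minimizers, and all of them satisfy $\|u\|_\infty=r$.*

*(b) For each $0<e\le c_*$ there is $z\in\mathcal K$ with $c_*e\le\|z\|_E\le C_*e$ such that every stationary point of $(P_z)$ satisfies*

$$\|(y,\lambda)\|_E\ge c_*\min\{e^{1+\theta},\ \nu^{-\sigma}e^2\}.$$

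*Proof.* Choose a smooth solenoidal field $\phi$, supported in the ball of radius $1/2$, with $\int\phi_1^2\ne\int\phi_2^2$. Choose a smooth solenoidal $\psi$, supported in the unit ball, that equals a multiple of $x_1\mathbf e_1-x_2\mathbf e_2$ on the smaller ball. Since $b(\phi,\phi,\psi)=-b(\phi,\psi,\phi)$, the multiple can be chosen so that $b(\phi,\phi,\psi)=1$.

Fix $x_0\in\Omega$. For small $\ell$, put $\phi_\ell=\phi((\cdot-x_0)/\ell)$, and define $\psi_\ell$ likewise. Then $b(\phi_\ell,\phi_\ell,\psi_\ell)=\ell^{d-1}$. For $\ell\ge\nu^{1/2}$, the $E$-norms of both fields are comparable to $\ell^{d/2}$.

(a) Take $\ell=\nu^{1/2}$ and $z=(0,L\ell\psi_\ell)$. The objective of $(P_z)$ is $\frac12\mathcal H_z(u)$. For $h=\phi_\ell-\nu t\Delta\phi_\ell$ we have $G_0h=t\phi_\ell$, and hence

$$\mathcal H_z(h)\le c\ell^d-\tfrac23T^3L\ell^d.$$

This is negative for a large $L$ independent of $\nu$, and $z$ has the stated norms.

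A quadratic form that takes a negative value has no local minimizer on the whole space. On the set $\|u\|_\infty\le r$, its minimum is attained, as in Proposition 4.4, and is negative. The minimizers come in pairs $\pm u$. By homogeneity they satisfy $\|u\|_\infty=r$.

(b) With a small constant $c_0$, take

$$\ell=\max\{\nu^{1/2},\ (e/c_0)^{1/(s+d/2)}\},\qquad\tau=e\ell^{-d/2},\qquad z=(\tau\phi_\ell,0).$$

Then $\tau\le c_0\ell^s$, so $z\in\mathcal K$, and $\|z\|_E$ is comparable to $e$.

Test (4.1) with $(T-t)\psi_\ell$ and move all derivatives onto the test function. Since $\nu\le\ell^2$ and $\tau\le c_0\ell$, we obtain

$$\tfrac12T^2\tau^2\ell^{d-1}\le c\ell^{d/2}(\|y\|_2+\|u\|_2).$$

By (4.3), $|u|\le|\lambda|/\gamma$. Therefore $\|(y,\lambda)\|_E\ge c^{-1}e^2\ell^{-1-d/2}$. Inserting the value of $\ell$ proves the claim. ∎

Thus the power of $\nu$ in Theorem 4.5(i) cannot be improved in the norm of $E$, and neither term in (4.13) can be improved. For small $\nu$, the filtered method converges from the starting point in (a), by Theorem 4.5(ii). The proposition makes no claim about the plain method in stronger norms.

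### 5.2. Problems that satisfy the assumptions uniformly

**Example 1 (active constraints).** Let $\bar y,\bar\lambda$ be smooth solenoidal fields that are independent of $\nu$, vanish on $\Gamma$, and satisfy $\bar\lambda(T)=0$. Take arbitrary constant bounds, $\alpha_T=\alpha_R=0$, and $\alpha_Q>\|\mathsf S\bar\lambda\|_\infty$. Put $\bar u=\pi(\bar\lambda)$, and define $y_0,f,y_Q$ by (3.1). These data can be taken affine in $\nu$. Since $q_{\bar\lambda}$ is nonnegative, (UB), (UC) and (SSC) hold with the same constants for all $\nu\in(0,1]$.

**Example 2 (data independent of $\nu$).** Let $\Omega$ be the torus, with $f=0$, $\alpha_R=0$ and no control bounds. Let $y_0,y_T\in V\cap H^3$ and $y_Q\in L^\infty(0,1;H^3)$ be arbitrary. We show that, for sufficiently small $T$ independent of $\nu$, system (3.1) has a solution that satisfies the assumptions uniformly in $\nu\in(0,1]$.

For smooth solenoidal fields,

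$$|(B(y),y)_{H^3}|\le c|y|_{H^3}^3,\qquad|(B'(y)^*\lambda,\lambda)_{H^3}|\le c|y|_{H^3}|\lambda|_{H^3}^2.$$

The first estimate is classical [13]. In the second, fourth derivatives occur only in the two terms

$$((y\cdot\nabla)\partial^\alpha\lambda,\partial^\alpha\lambda)=0,\qquad((D\partial^\alpha y)^T\lambda,\partial^\alpha\lambda)=-((D\lambda)^T\partial^\alpha y,\partial^\alpha\lambda).$$

The remaining terms are controlled by $H^3\subset W^{1,\infty}\cap W^{2,4}$.

Put $R=\alpha_T(|y_0|_{H^3}+|y_T|_{H^3}+1)+1$, and consider a Fourier-Galerkin approximation of (3.1). Let $\lambda$ be continuous in time with $\|\lambda\|_{L^\infty(H^3)}\le R$. For small $T$, the estimates above show that the state with control $-\lambda/\gamma$ is bounded in $H^3$ by $|y_0|_{H^3}+1$. They also show that its adjoint state is bounded by $R$. The choice of $T$ does not depend on $\nu$ or on the number of modes.

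Schauder's theorem gives a fixed point. Its time derivatives are bounded in $H^1$, so a subsequence of the Galerkin solutions converges in $C([0,T];H^2)$ to a solution of (3.1). Since $H^3\subset C^{3/2}$, condition (UB) holds with $s=3/2$.

Finally, the energy estimate gives $\|G_{\bar y}h\|_{L^\infty(L^2)}\le cT^{1/2}\|h\|_2$, with $c$ independent of $T\le1$. Hence $\mathcal H_{\bar z}(h)\ge(\gamma-cT^2)\|h\|_2^2$, and (SSC) holds with $\delta=\gamma/2$ for small $T$.

## 6. Proofs

### 6.1. Proof of Lemma 2.1

Let $a\in V\cap C^1(\bar\Omega)^d$ and $w\in D(A)$. For smooth $\varphi$,

$$((a\cdot\nabla)w,\nabla\varphi)=-\sum_{i,j}\int_\Omega a_jw_i\,\partial_i\partial_j\varphi=((w\cdot\nabla)a,\nabla\varphi).$$

By density,

$$(I-P)(a\cdot\nabla)w=(I-P)(w\cdot\nabla)a.\tag{6.1}$$

Since $a$ is solenoidal and vanishes on $\Gamma$, integration by parts gives

$$((a\cdot\nabla)w,-\Delta w)=\sum_{j,k}\int_\Omega\partial_ka_j\,\partial_jw\cdot\partial_kw.$$

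Now use $Aw=-\Delta w+(I-P)\Delta w$, identity (6.1), the inequality $|\nabla w|_2^2\le|w|_2|Aw|_2$, and the Stokes estimate. They yield

$$|((a\cdot\nabla)w,Aw)|\le c|a|_{C^1}|w|_2(|w|_2+|Aw|_2).\tag{6.2}$$

Consider Galerkin approximations in the eigenfunctions of $A$. Testing with $w$ removes the transport term, and Gronwall's lemma gives (2.4). Testing with $\nu Aw$ and using (6.2), $\nu\le M$ and Young's inequality gives

$$\nu\frac d{dt}|\nabla w|_2^2+\nu^2|Aw|_2^2\le c|g|_2^2+c\big(1+|a|_{C^1}^2+|Z|_\infty^2\big)|w|_2^2.$$

Together with (2.4), this bounds $\|w\|_E$ as claimed.

For fixed $\nu$, the equation then bounds $w_t$ in $L^2(Q)^d$. The approximations therefore have a weak limit in $H^{2,1}$ that solves the problem. Uniqueness follows from the energy estimate. Finally, (6.1) gives

$$\nabla p=(I-P)\big[g+\nu\Delta w-(w\cdot\nabla)a-Zw\big],$$

and this implies the pressure bound in (2.5). ∎

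### 6.2. Proof of Lemma 4.2

Step 1: the change of variables. Write $z=(a,\mu)$, and let $X_t$ and $\bar X_t$ be the flows of $a$ and $\bar y$. Both fields are solenoidal, belong to $L^1(C^1)$, and vanish on $\Gamma$. Their flows are therefore volume-preserving bi-Lipschitz maps of $\Omega$ onto itself, of class $C^1$ in $\Omega$. Their Jacobians and the inverses of these are uniformly bounded.

Gronwall's lemma gives $|X_t-\bar X_t|\le c\tau$. Since $\bar z$ is bounded in $L^2(C^{1,\beta})$, it follows that

$$\|Da\circ X-D\bar y\circ\bar X\|_{L^2(L^\infty)}+\|D\mu\circ X-D\bar\lambda\circ\bar X\|_{L^2(L^\infty)}\le c\tau^\beta.$$

Gronwall's lemma for the variational equations now yields $|DX_t-D\bar X_t|\le c\tau^\beta$.

Put $\Phi_t=X_t\circ\bar X_t^{-1}$ and $F=D\Phi$. Then $|\Phi_t(x)-x|\le c\tau$, and

$$\|F-I\|_\infty+\|F^{-1}-I\|_\infty+\|Da\circ\Phi-D\bar y\|_{L^2(L^\infty)}+\|D\mu\circ\Phi-D\bar\lambda\|_{L^2(L^\infty)}\le c\tau^\beta.\tag{6.3}$$

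Step 2: comparison of the linearized states. Let $w=G_ah$ and $\bar w=G_{\bar y}(h\circ\Phi)$, with pressures $p$ and $\bar p$. Set $v=w\circ\Phi$ and $k=v-\bar w$. The field $v$ vanishes on $\Gamma$ but need not be solenoidal. By Lemma 2.1,

$$\|w\|_0+\|v\|_0+\|\bar w\|_0+\|\nabla p\|_2+\|\nabla\bar p\|_2\le c\|h\|_2.\tag{6.4}$$

The chain rule

$$\partial_t(w\circ X)=(w_t+(a\cdot\nabla)w)\circ X$$

holds in $L^2(Q)^d$. This follows by smooth approximation of $w$ in $H^1(0,T;L^2)\cap C([0,T];H^1)$. The same rule holds for $\bar w\circ\bar X$.

We differentiate $|k|_2^2=|w\circ X-\bar w\circ\bar X|_2^2$, insert both equations, and change variables by $\bar X_t^{-1}$. The controls cancel, and we are left with

$$\begin{aligned}\frac12\frac d{dt}|k|_2^2={}&\nu\big((\Delta w)\circ\Phi-\Delta\bar w,k\big)-\big((Da\circ\Phi)v-(D\bar y)\bar w,k\big)\\ &-\big((\nabla p)\circ\Phi-\nabla\bar p,k\big).\end{aligned}\tag{6.5}$$

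For the first term, note that $k\circ\Phi^{-1}\in H_0^1(\Omega)^d$. Hence

$$((\Delta w)\circ\Phi,k)=(\Delta w,k\circ\Phi^{-1})=-(Dv\,F^{-1},Dk\,F^{-1}).$$

By (6.3), the first term in (6.5) is at most

$$-\nu|\nabla k|_2^2+c\tau^\beta\nu|\nabla v|_2|\nabla k|_2.$$

The second term is at most

$$|D\bar y|_\infty|k|_2^2+|Da\circ\Phi-D\bar y|_\infty|v|_2|k|_2.$$

For the pressure term, we have $((\nabla p)\circ\Phi,v)=(\nabla p,w)=0$ and $(\nabla\bar p,\bar w)=0$. The field $F^T\,((\nabla p)\circ\Phi)=\nabla(p\circ\Phi)$ is orthogonal to $\bar w$. Therefore

$$|((\nabla p)\circ\Phi,\bar w)|=|((I-F^T)((\nabla p)\circ\Phi),\bar w)|\le c\tau^\beta|\nabla p|_2|\bar w|_2.$$

The same argument with $\Phi^{-1}$ gives

$$|(\nabla\bar p,v)|=|((\nabla\bar p)\circ\Phi^{-1},w)|\le c\tau^\beta|\nabla\bar p|_2|w|_2.$$

By (6.3) and (6.4), each of the error terms has time integral at most $c\tau^\beta\|h\|_2^2$. Since $k(0)=0$, Gronwall's lemma gives

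$$\|v-\bar w\|_0\le c\tau^{\beta/2}\|h\|_2.\tag{6.6}$$

Step 3: comparison of the quadratic forms. Composition with $\Phi$ preserves $L^2$-norms, and $Dv=(Dw\circ\Phi)F$. Hence (6.3), (6.4) and $\alpha_R\le M\nu$ imply

$$|q_\mu(w,w)-q_{\bar\lambda}(v,v)|\le c\tau^\beta\|h\|_2^2.$$

By (3.2), (6.4) and (6.6),

$$|q_{\bar\lambda}(v,v)-q_{\bar\lambda}(\bar w,\bar w)|\le c\tau^{\beta/2}\|h\|_2^2.$$

Since $\|h\circ\Phi\|_2=\|h\|_2$, the two estimates prove the lemma. ∎
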